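\documentclass[11pt]{article}
\usepackage[left=1.2in,top=1in,bottom=1in,right=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\A}{{\bm{A}}}
\newcommand{\Cb}{{\bm{C}}}
\newcommand{\Hb}{{\bm{H}}}
\newcommand{\I}{{\bm{I}}}
\newcommand{\K}{{\bm{K}}}
\newcommand{\Pb}{{\bm{P}}}
\newcommand{\Rb}{{\bm{R}}}
\newcommand{\bSi}{{\bm{\Sigma}}}
\newcommand{\bom}{{\bm{\omega}}}
\newcommand{\bt}{{\bm{\beta}}}
\newcommand{\bb}{{\bm{b}}}
\newcommand{\g}{{\bm{g}}}
\newcommand{\pb}{{\bm{p}}}
\newcommand{\qb}{{\bm{q}}}
\newcommand{\rb}{{\bm{r}}}
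\newcommand{\ub}{{\bm{u}}}
\newcommand{\vb}{{\bm{v}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\st}{\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\diag}{diag}

\title{Uniqueness by Completing a Square:\\
A Short Proof for Weighted Preconditioned Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gated linear attention can carry out weighted preconditioned gradient descent (WPGD) on the examples in its prompt. Li, Tarzanagh, Rawat, Fazel and Oymak showed that, for multitask prompts obeying a spectral gap condition, the best one-step WPGD predictor is unique and is determined by the fixed point of a scalar contraction. We give a short algebraic proof under the same condition and with the same contraction constant. Completing a square writes the excess risk as a squared distance plus a product of two differences of Rayleigh quotients. One elementary inequality bounds this product, and it also yields the contraction. The proof takes no derivatives and needs no separate argument that a minimizer exists. As a by-product, the excess risk controls the squared distance to the optimal predictor. We also correct a misprint in the formula for the optimal preconditioner.
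\end{abstract}

\section{Introduction}

In-context linear regression is a standard setting in which to ask what algorithm a sequence model learns. For one layer of linear attention, the answer is a step of preconditioned gradient descent \citep{vonoswald,ahn,zhang}. Gated linear attention (GLA) \citep{yang} multiplies its recurrent state by a gate at every token, so each example reaches the output scaled by the product of the later gates. \citet{li2025} showed that, with scalar gates and suitable attention weights, the resulting prediction is a step of \emph{weighted preconditioned gradient descent} (WPGD). Given examples $(\x_i,y_i)_{i=1}^n$ and a query $(\x,y)$, finding the best such step means minimizing
\begin{equation}\label{eq:risk}
\Lc(\Pb,\bom):=\E\Big[\Big(y-\x^\top\Pb\sum_{i=1}^n\omega_iy_i\x_i\Big)^2\Big]
\end{equation}
over a preconditioner $\Pb\in\R^{d\times d}$ and weights $\bom\in\R^n$.

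This problem is nonconvex. The main theorem of \citet[Theorem~4]{li2025} says that its minimizer is nevertheless unique up to scaling, provided the product of two spectral gaps is not too large. After computing the risk, their proof has four stages. It reduces the gradient equations to a scalar fixed-point equation. It shows that this equation has a solution. It differentiates two ratios of spectral sums and estimates the resulting double sums to obtain a contraction. Finally, it argues that a minimizer exists and determines its scale. The gap condition emerges only at the end of the derivative estimate, which raises the question:
\begin{quote}
\centering\emph{Can uniqueness, and the gap condition behind it,\\ be read directly from the risk?}
\end{quote}

\noindent\textbf{Contributions:} We show that they can. We keep the moment computation and the scalar map of \citet{li2025}, and replace the four stages by one identity and one inequality.
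\begin{enumerate}[label=$\diamond$]
\item \textbf{An identity for the excess risk (\S\ref{sec:square}):} The quadratic part of the risk is a sum of two Kronecker products. We complete the square with a single Kronecker product. What remains is a product of two differences of Rayleigh quotients.
\item \textbf{A short proof of uniqueness (\S\ref{sec:landscape}):} A known bound on such differences, which we reprove in three lines, gives both parts of the theorem. The gap condition is what makes the square dominate the remainder. The same comparison gives quadratic growth of the risk around the optimal predictor, which the original theorem does not assert.
\end{enumerate}
The complete proof occupies Appendices~\ref{app:square} and~\ref{app:main}. Beyond linear algebra, it uses only the Gaussian fourth moment and Banach's fixed-point theorem on a half-line.

\section{Problem setup}\label{sec:setup}

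\emph{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\otimes$ for the Kronecker product, and $\vect$ for column stacking. The Rayleigh quotient of a symmetric matrix $\Hb$ at $\z\ne0$ is $\rho_\Hb(\z):=\z^\top\Hb\z/\|\z\|^2$. For positive definite $\K$, we put $\|\z\|_\K^2:=\z^\top\K\z$.

\paragraph*{Multitask prompts.} The data model is that of \citet[Section~4]{li2025}.

\begin{definition}[Multitask Distribution]\label{def:data}
The tasks $\bt_1,\dots,\bt_{n+1}\in\R^d$ are centered and jointly Gaussian, with $\E[\bt_i\bt_j^\top]=r_{ij}\I$ and $r_{ii}=1$. The features $\x_i\sim\Nc(0,\bSi)$, where $\bSi\succ0$, and the noises $\xi_i\sim\Nc(0,\sigma^2)$ are independent of one another and of the tasks. The labels are $y_i=\x_i^\top\bt_i+\xi_i$. We set $(\x,y,\bt):=(\x_{n+1},y_{n+1},\bt_{n+1})$ and
\[
\Rb:=(r_{ij})_{i,j\in[n]},\qquad \rb:=(r_{i,n+1})_{i\in[n]},\qquad M:=\sigma^2+\tr\bSi.
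\]
\end{definition}

\citet{li2025} express $\E[\bt_i\bt_j^\top]=r_{ij}\I$ as the independence of $\bt_i-r_{ij}\bt_j$ and $\bt_j$, and use it to compute the risk. We place it in the definition because joint Gaussianity alone does not imply it.

\begin{definition}[Effective Spectral Gaps]
Let $s_1,\dots,s_d$ be the eigenvalues of $\bSi$ and $\lambda_1,\dots,\lambda_n$ those of $\Rb$. Put $\Delta_\bSi:=s_{\max}-s_{\min}$ and $\Delta_\Rb:=\lambda_{\max}-\lambda_{\min}$, where $\lambda_{\min}$ is the least \emph{nonzero} eigenvalue of $\Rb$.
\end{definition}

\begin{assumption}\label{ass:r}
Some task in the prompt is correlated with the query task, that is, $\rb\neq0$.
\end{assumption}

The vector $\rb$ always lies in $\Vc:=\operatorname{range}(\Rb)=(\ker\Rb)^\perp$. Indeed, if $\Rb\w=0$ then $\E\|\sum_iw_i\bt_i\|^2=d\,\w^\top\Rb\w=0$, and so $d\,\w^\top\rb=\E[\bt^\top\sum_iw_i\bt_i]=0$.

\section{How far is the risk from a perfect square?}\label{sec:square}

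This section states the three lemmas that we need. They are proved in Appendix~\ref{app:square}.

\subsection{The risk as a quadratic}

The predictor depends on $(\Pb,\bom)$ only through the products $\omega_i\Pb$, which we collect in one vector $\z$. Let
\[
\ub:=\vect(\bSi^{1/2}\Pb\bSi^{1/2}),\quad \z:=\ub\otimes\bom,\qquad
\A:=\bSi\otimes\I_d,\quad \bb:=\vect(\bSi),\quad \Cb:=\I+\Rb.
\]
In these variables, the risk formula of \citet{li2025} reads as follows.

\begin{lemma}\label{lem:risk}
$\Lc(\Pb,\bom)=Q(\z):=M-2(\bb\otimes\rb)^\top\z+\z^\top(M\I+\A\otimes\Cb)\z$.
\end{lemma}

\subsection{Completing the square}

Completing the square with the matrix $M\I+\A\otimes\Cb$ gives a center that need not have the form $\ub\otimes\bom$. We use a single Kronecker product instead, since its inverse preserves that form. For $\gamma,\alpha\ge0$, define
\[
\ub_\gamma:=(M\I+\gamma\A)^{-1}\bb,\quad \varphi(\gamma):=\rho_\A(\ub_\gamma),\qquad
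\bom_\alpha:=(M\I+\alpha\Cb)^{-1}\rb,\quad \psi(\alpha):=\rho_\Cb(\bom_\alpha).
\]

\begin{lemma}[Excess Risk]\label{lem:square}
Suppose $\alpha^\st=\varphi(\gamma^\st)$ and $\gamma^\st=\psi(\alpha^\st)$, and put
\[
\kappa:=M+\alpha^\st\gamma^\st,\qquad
\K:=(M\I+\gamma^\st\A)\otimes(M\I+\alpha^\st\Cb),\qquad
\z^\st:=\kappa\,\ub_{\gamma^\st}\otimes\bom_{\alpha^\st}.
\]
Then every $\z=\ub\otimes\bom$ satisfies
\begin{equation}\label{eq:square}
\kappa\big(Q(\z)-Q(\z^\st)\big)=\|\z-\z^\st\|_\K^2
+M\|\z\|^2\big(\rho_\A(\ub)-\alpha^\st\big)\big(\rho_\Cb(\bom)-\gamma^\st\big),
\end{equation}
where the last term is read as zero if $\z=0$.
\end{lemma}

\subsection{Differences of Rayleigh quotients}

Part (a) of the next lemma is a form of the sine bound of \citet{knyazev}. Part (b) follows by applying it to one pair of vectors.

\begin{lemma}\label{lem:rayleigh}
Let $\Hb$ be a symmetric operator on a Euclidean space, with spectrum in $[m,m+\Delta]$ and $m\geq0$.
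\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For nonzero $\z$ and $\w$, we have $\|\z\|\,|\rho_\Hb(\z)-\rho_\Hb(\w)|\le\Delta\|\z-\w\|$.
\item Let $\vb\ne0$ and $\vb_t:=(M\I+t\Hb)^{-1}\vb$. For $0\le t\le t'$, we have
\[
|\rho_\Hb(\vb_t)-\rho_\Hb(\vb_{t'})|\le\frac{M\Delta^2}{(M+tm)^2}\,(t'-t).
\]
\end{enumerate}
\end{lemma}

\section{Optimization landscape of WPGD}\label{sec:landscape}

We state the theorem in the notation of \citet{li2025}. Let $a_1,\dots,a_n$ be the coordinates of $\rb$ in an orthonormal eigenbasis of $\Rb$. For $\bar\gamma\ge0$ and $\gamma\ge1$, let
\[
h_1(\bar\gamma):=\frac{\sum_i\lambda_ia_i^2(1+\lambda_i\bar\gamma)^{-2}}{\sum_ia_i^2(1+\lambda_i\bar\gamma)^{-2}},\qquad
h_2(\gamma):=\left(1+M\,\frac{\sum_is_i^2(M+s_i\gamma)^{-2}}{\sum_is_i^3(M+s_i\gamma)^{-2}}\right)^{-1},
\]
and put $F(\gamma):=h_1(h_2(\gamma))+1$. To a fixed point $\gamma^\st$ of $F$, we attach the pair
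\begin{equation}\label{eq:opt}
\Pb^\st:=\big(1+(\gamma^\st-1)h_2(\gamma^\st)\big)\,(M\I+\gamma^\st\bSi)^{-1},\qquad
\bom^\st:=\big(\I+h_2(\gamma^\st)\Rb\big)^{-1}\rb.
\end{equation}

\begin{theorem}[Uniqueness of the Optimal Predictor]\label{thm:main}
Let the data follow Definition~\ref{def:data}. Suppose that Assumption~\ref{ass:r} holds and that
\begin{equation}\label{eq:gap}
\Delta_\bSi\,\Delta_\Rb<M+s_{\min}.
\end{equation}
\begin{enumerate}[label=\textnormal{\textbf{T\arabic*.}},wide,labelindent=0pt]
\item $F$ is a contraction of $[1,\infty)$ with constant $\Delta_\bSi^2\Delta_\Rb^2/(M+s_{\min})^2$, and it has exactly one fixed point $\gamma^\st$.
\item The global minimizers of $\Lc$ are exactly the pairs $(t\Pb^\st,\bom^\st/t)$ with $t\ne0$. Moreover, with $\mu:=(M+s_{\min}-\Delta_\bSi\Delta_\Rb)/(1+\gamma^\st)>0$, every $(\Pb,\bom)$ satisfies
\begin{equation}\label{eq:growth}
\Lc(\Pb,\bom)-\Lc(\Pb^\st,\bom^\st)\ \ge\
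\mu\sum_{i=1}^n\big\|\bSi^{1/2}(\omega_i\Pb-\omega_i^\st\Pb^\st)\bSi^{1/2}\big\|_{\mathrm F}^2.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textit{Proof sketch.} Unwinding the definitions gives $F=\psi\circ\varphi$, so \textbf{T1} follows from two uses of Lemma~\ref{lem:rayleigh}(b). For \textbf{T2}, take $\bom\in\Vc$ in \eqref{eq:square}. The square is at least $M(M+s_{\min})\|\z-\z^\st\|^2$. By two uses of Lemma~\ref{lem:rayleigh}(a), the remainder is at most $M\Delta_\bSi\Delta_\Rb\|\z-\z^\st\|^2$ in absolute value. Condition~\eqref{eq:gap} says that the first constant exceeds the second. A component of $\bom$ in $\ker\Rb$ only adds risk. Appendix~\ref{app:main} has the details.\hfill$\square$

\medskip
Theorem~\ref{thm:main} is Theorem~4 of \citet{li2025}, with the scale made explicit, the bound \eqref{eq:growth} added, and the following correction.

\begin{enumerate}[label=\textbf{Remark \arabic*.},wide,labelindent=0pt]
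\item The arXiv statement prints the preconditioner as $\bSi^{-1/2}(\frac{\gamma^\st}{M}\bSi+\I)^{-1}\bSi^{-1/2}$. This is a slip in the last substitution of their Appendix~C.1. That appendix derives $\bSi^{1/2}\Pb\bSi^{1/2}\propto(\frac{\gamma^\st}{M}\I+\bSi^{-1})^{-1}$, which agrees with \eqref{eq:opt}. To see that the correction is needed, take $n=1$, $\bt_1=\bt$, $\sigma=0$ and $\bSi=\diag(1,2)$, so that $M=3$, $\gamma^\st=2$ and $\Delta_\Rb=0$. Then
\[
\Lc(\diag(p_1,p_2),1)=3-2p_1-8p_2+5p_1^2+28p_2^2.
\]
This is minimized only at $(1/5,1/7)$, whereas the printed matrix is proportional to $\diag(1/5,1/14)$.
\item The risk is constant along the unbounded curves $t\mapsto(t\Pb,\bom/t)$. A proof through stationary points must therefore normalize the parameters before it can conclude that a minimizer exists. Here the issue does not arise, because \eqref{eq:growth} compares one explicit pair with all others.
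\end{enumerate}

The proof of Theorem~\ref{thm:main} does not use the description of stationary points in \citet[Theorem~3]{li2025}. For completeness, we recover that description in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:stat}
Under Assumption~\ref{ass:r}, and without \eqref{eq:gap}, $F$ has a fixed point. The stationary points of $\Lc$ with $\Pb\ne0$ and $\bom\ne0$ are exactly the pairs $(t\Pb^\st,\bom^\st/t)$, where $t\neq0$ and $\gamma^\st$ runs over the fixed points of $F$. If \eqref{eq:gap} holds, then every local minimizer is global.
\end{corollary}

\section{Related work}

\paragraph*{Theory of in-context learning.} \citet{vonoswald} constructed linear attention layers that perform gradient descent. \citet{ahn}, \citet{mahankali} and \citet{zhang} identified the optimal single layer when all examples share a task. With $\bom$ fixed, \eqref{eq:risk} is a convex quadratic in $\Pb$ and completing the square is routine. The joint problem in $(\Pb,\bom)$, the map $F$, condition~\eqref{eq:gap} and the uniqueness theorem are due to \citet{li2025}, whose proof is the only earlier one we know. More recently, \citet{qin} studied GLA for autoregressive tasks. They prove convergence of gradient flow for a given forgetting factor, so the sample weights in their setting are geometric.

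\paragraph*{Rank-one approximation and Rayleigh quotients.} Lemma~\ref{lem:risk} identifies \eqref{eq:risk} with rank-one approximation, in the energy norm, of the solution of a linear matrix equation. \citet{kressner} and \citet{breiten} treat such problems by alternating minimization, and $\psi\circ\varphi$ records one sweep of that method. A squared difference of Rayleigh quotients, akin to our remainder, occurs in the proof of \citet[Lemma~3.1]{breiten}, where it serves to show that minimizers of a symmetric problem are symmetric. The bound $|\rho_\Hb(\z)-\rho_\Hb(\w)|\le\Delta\sin\angle(\z,\w)$ is from \citet{knyazev}. What we add is the identity \eqref{eq:square} and the observation that this one bound then gives both \textbf{T1} and \textbf{T2}.

\section{Discussion}

Our proof concerns the population risk of one WPGD step with unconstrained weights. It leaves two questions open.
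\begin{enumerate}
\item What is the sharp condition for uniqueness? The identity \eqref{eq:square} holds at every fixed point, whether or not \eqref{eq:gap} does. Our estimates use only a crude lower bound on $\K$ and ignore the sign of the remainder.
\item Does a similar identity hold under the constraints of scalar gating? Gates in $[0,1]$ force $0\le\omega_1\le\dots\le\omega_n\le1$, and no multiple of $\bom^\st$ other than zero need satisfy this.
\end{enumerate}

\appendix

\section{The square and its remainder}\label{app:square}

\subsection{Proof of Lemma~\ref{lem:risk}}
\begin{proof}
Average first over the tasks and noises. For $i=j$, use the Gaussian fourth moment $\E[\|\x\|^2\x\x^\top]=(\tr\bSi)\bSi+2\bSi^2$. For $i,j\in[n]$, this gives
\[
\E[y_i\x_i\bt^\top]=r_{i,n+1}\bSi,\qquad
\E[y_iy_j\x_i\x_j^\top]=r_{ij}\bSi^2+\delta_{ij}(M\bSi+\bSi^2).
\]
Let $\g:=\sum_{i\le n}\omega_iy_i\x_i$. The query feature and its noise are independent of $(\bt,\g)$, so
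\begin{align*}
\Lc(\Pb,\bom)&=\sigma^2+\E\|\bSi^{1/2}(\bt-\Pb\g)\|^2\\
&=M-2(\rb^\top\bom)\tr(\bSi\Pb\bSi)+M\|\bom\|^2\tr(\bSi\Pb\bSi\Pb^\top)
+(\bom^\top\Cb\bom)\tr(\bSi\Pb\bSi^2\Pb^\top).
\end{align*}
The three traces equal $\bb^\top\ub$, $\|\ub\|^2$ and $\ub^\top\A\ub$, respectively.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:square}}
\begin{proof}
Multiplying out, the terms in $\A\otimes\I$ and $\I\otimes\Cb$ cancel, and we find
\[
\K+M(\A-\alpha^\st\I)\otimes(\Cb-\gamma^\st\I)=\kappa\,(M\I+\A\otimes\Cb).
\]
We also have $\K\z^\st=\kappa\,\bb\otimes\rb$. Hence
\[
\kappa\big(Q(\z)-M\big)=\|\z-\z^\st\|_\K^2-\|\z^\st\|_\K^2
+M\cdot\ub^\top(\A-\alpha^\st\I)\ub\cdot\bom^\top(\Cb-\gamma^\st\I)\bom.
\]
At $\z=\z^\st$ the last term vanishes, because $\rho_\A(\ub_{\gamma^\st})=\alpha^\st$. Subtracting this case gives \eqref{eq:square}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rayleigh}}
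\begin{proof}
(a) Let $\pb:=\z/\|\z\|$ and $\qb:=\w/\|\w\|$ make an angle $\theta\in[0,\pi]$. The operator $\Hb_0:=\Hb-(m+\Delta/2)\I$ has norm at most $\Delta/2$, so
\[
|\rho_\Hb(\z)-\rho_\Hb(\w)|=|(\pb-\qb)^\top\Hb_0(\pb+\qb)|
\le\tfrac{\Delta}{2}\|\pb-\qb\|\,\|\pb+\qb\|=\Delta\sin\theta.
\]
Now $\|\z\|\sin\theta$ is the distance from $\z$ to the line $\R\w$, which is at most $\|\z-\w\|$.

(b) We have $\vb_t=f(\Hb)\vb_{t'}$, where $f(x):=(M+t'x)/(M+tx)$. On $[m,m+\Delta]$, we have $f\ge1$ and
\[
0\le f(x)-f(m)=\frac{M(t'-t)(x-m)}{(M+tx)(M+tm)}\le\frac{M\Delta(t'-t)}{(M+tm)^2}=:\varepsilon.
\]
Thus $\|\vb_t-f(m)\vb_{t'}\|\le\varepsilon\|\vb_{t'}\|\le\varepsilon\|\vb_t\|$. Apply (a) with $\z=\vb_t$ and $\w=f(m)\vb_{t'}$.
\end{proof}

\section{Optimization landscape of WPGD}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
\textbf{Step 1: Matching the notation.} By definition,
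\[
\ub_\gamma=\vect\big(\bSi(M\I+\gamma\bSi)^{-1}\big),\qquad
\bom_\alpha=\frac1{M+\alpha}\Big(\I+\frac{\alpha}{M+\alpha}\Rb\Big)^{-1}\rb\in\Vc.
\]
Writing their Rayleigh quotients in eigenbases of $\bSi$ and $\Rb$ gives
\[
h_2(\gamma)=\frac{\varphi(\gamma)}{M+\varphi(\gamma)},\qquad
\psi(\alpha)=1+h_1\Big(\frac{\alpha}{M+\alpha}\Big).
\]
Hence $F=\psi\circ\varphi$, and Lemma~\ref{lem:square} applies to any fixed point $\gamma^\st$ of $F$ with $\alpha^\st:=\varphi(\gamma^\st)$. The pair \eqref{eq:opt} has $\ub=\frac{\kappa}{M+\alpha^\st}\ub_{\gamma^\st}$ and $\bom=(M+\alpha^\st)\bom_{\alpha^\st}$, so its vector $\z$ is $\z^\st$.

\medskip\noindent
\textbf{Step 2: Proof of T1.} By Lemma~\ref{lem:rayleigh}(b) for $\A$, the map $\varphi$ is Lipschitz on $[1,\infty)$ with constant $M\Delta_\bSi^2/(M+s_{\min})^2$. The restriction of $\Cb$ to $\Vc$ has spectrum in $[1+\lambda_{\min},1+\lambda_{\max}]$. By the same lemma, $\psi$ is Lipschitz on $[0,\infty)$ with constant $\Delta_\Rb^2/M$. The product of these constants is the one claimed, and it is less than $1$ by \eqref{eq:gap}. Since $F\ge1$, Banach's theorem gives a unique fixed point in $[1,\infty)$.

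\medskip\noindent
\textbf{Step 3: Proof of T2.} The sum in \eqref{eq:growth} equals $\|\z-\z^\st\|^2$, so we must show that
\begin{equation}\label{eq:goal}
Q(\z)-Q(\z^\st)\ge\mu\|\z-\z^\st\|^2\qquad\text{for all }\z=\ub\otimes\bom.
\end{equation}
First let $\bom\in\Vc$. If $\z\ne0$, then $\rho_{\A\otimes\I}(\z)=\rho_\A(\ub)$ and $\rho_{\I\otimes\Cb}(\z)=\rho_\Cb(\bom)$. At $\z^\st$, these quotients are $\alpha^\st$ and $\gamma^\st$. Lemma~\ref{lem:rayleigh}(a), on the space $\R^{d^2}\otimes\Vc$, therefore gives
\[
\|\z\|\,|\rho_\A(\ub)-\alpha^\st|\le\Delta_\bSi\|\z-\z^\st\|,\qquad
\|\z\|\,|\rho_\Cb(\bom)-\gamma^\st|\le\Delta_\Rb\|\z-\z^\st\|.
\]
Since $\gamma^\st\ge1$ and $\alpha^\st\ge0$, we have $\K\succeq M(M+s_{\min})\I$. So, whether or not $\z=0$, \eqref{eq:square} yields
\[
\kappa\big(Q(\z)-Q(\z^\st)\big)\ge M\big(M+s_{\min}-\Delta_\bSi\Delta_\Rb\big)\|\z-\z^\st\|^2.
\]
As $\alpha^\st\le s_{\max}\le M$, we have $\kappa\le M(1+\gamma^\st)$. This proves \eqref{eq:goal} for $\bom\in\Vc$.

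Now add a vector $\w\in\ker\Rb$ to $\bom$. Since $\Cb\w=\w$ and $\w$ is orthogonal to $\Vc$, the left side of \eqref{eq:goal} grows by at least $M\|\ub\otimes\w\|^2$, and the right side grows by $\mu\|\ub\otimes\w\|^2$. Because $\mu\le(M+s_{\min})/2\le M$, \eqref{eq:goal} holds for all $\bom$.

The minimizers are thus the pairs with $\ub\otimes\bom=\z^\st$. Since $\z^\st\neq0$, these are exactly the pairs $(t\Pb^\st,\bom^\st/t)$ with $t\ne0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:stat}}\label{app:cor}
\begin{proof}
Step~1 above did not use \eqref{eq:gap}. The continuous map $F=\psi\circ\varphi$ sends $[1,1+\lambda_{\max}]$ into itself, so it has a fixed point. At any fixed point, \eqref{eq:square} and Lemma~\ref{lem:rayleigh}(a), now on $\R^{d^2}\otimes\R^n$, give $Q(\z)-Q(\z^\st)=O(\|\z-\z^\st\|^2)$ for $\z=\ub\otimes\bom$. Hence each pair $(t\Pb^\st,\bom^\st/t)$ is stationary.

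Conversely, take a stationary point with $\ub\ne0$ and $\bom\ne0$, and put $\alpha:=\rho_\A(\ub)$ and $\gamma:=\rho_\Cb(\bom)$. As in \citet{li2025}, the gradient equations are
\[
\|\bom\|^2(M\I+\gamma\A)\ub=(\rb^\top\bom)\bb,\qquad
\|\ub\|^2(M\I+\alpha\Cb)\bom=(\bb^\top\ub)\rb.
\]
So $\ub$ and $\bom$ are nonzero multiples of $\ub_\gamma$ and $\bom_\alpha$, whence $\alpha=\varphi(\gamma)$ and $\gamma=\psi(\alpha)$. Thus $\gamma$ is a fixed point of $F$, and $\z=c\z^\st$ for the corresponding $\z^\st$ and some $c\neq0$. Both $c$ and $1$ are critical points of the strictly convex quadratic $\tau\mapsto Q(\tau\z^\st)$, so $c=1$.

By Theorem~\ref{thm:main}, the last claim follows once we exclude local minimizers with $\z=0$, where the risk is $M$. If $\bom=0$, perturb $\ub$ arbitrarily little so that $\bb^\top\ub\ne0$, and then take $\bom=\delta(\bb^\top\ub)\rb$. The risk becomes $M-2\delta(\bb^\top\ub)^2\|\rb\|^2+O(\delta^2)$, which is below $M$ for small $\delta>0$. The case $\ub=0$ is symmetric.
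\end{proof}

\end{document}
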